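\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\itr}[1]{^{\langle #1\rangle}}
\newcommand{\best}[1]{z^{*\langle #1\rangle}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CX}{C_{\mathcal{X}}}
\newcommand{\lz}{\underline{z}}
\newcommand{\gap}{\overline{\delta}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{frontmatter}
\title{Set Membership Global Optimization: Sharp Rates, and\\
Instance-Optimal Certificates Without the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expensive black-box functions are often minimized under the sole assumption that they are Lipschitz continuous, with an unknown constant $\gamma_o$. The convergence theorem for Set Membership Global Optimization (SMGO) covers this setting, but gives no rate. We prove that the optimality gap of SMGO after $n$ evaluations in dimension $D$ has the minimax order $n^{-1/D}$, and that SMGO does not accelerate on easy functions. We then introduce a deterministic variant, with polynomial cost per iteration, that does. After $O(m\log m)$ evaluations, its data certify, for every constant $\gamma\geq3\gamma_o$ at once, a gap as small as that of the best $m$ points chosen with full knowledge of the function and of $\gamma$. On every function, the number of evaluations it takes to do so is optimal up to a constant factor and an additive transient $n_1$ independent of $m$. In particular, it finds an $\epsilon$-optimal point within $\min\{O(N\log N),\,n_1+O(N)\}$ evaluations, where $N$ is the size of the smallest data set that certifies accuracy $\epsilon$ with constant $3\gamma_o$. No deterministic method can improve the order $N\log N$ uniformly over Lipschitz functions.
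\end{abstract}
\end{frontmatter}

\section{Introduction}
When a controller is tuned on a test bench, or a component is designed through long simulations, the cost is available only through its values, and each value is expensive. An optimizer must divide a small budget between \emph{exploitation} of promising regions and \emph{exploration} of the others. Its user needs to know how many evaluations a given accuracy takes, and how far from optimal the best sample may still be. Lipschitz continuity is a standard assumption under which both questions can be answered.

If a Lipschitz constant is known, the theory is nearly complete. The Piyavskii--Shubert method \cite{Piyavskii,Shubert} samples the minimizer of a lower bound built from the data. Hansen, Jaumard and Lu \cite{HJL} showed, in one dimension, that it is within a constant factor of the smallest data set that certifies the required accuracy, and they expressed the size of this set as an integral. Bouttier et al.\ \cite{Bouttier} and Bachoc et al.\ \cite{Bachoc} extended the analysis to any dimension, and Zhao \cite{Zhao} recently removed a logarithmic factor from the lower bound. In all these results the constant is fixed before the first evaluation.

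A second group of methods does without the constant. DIRECT \cite{Jones} and its relatives \cite{SK} work with many constants simultaneously. SOO \cite{Munos} and SequOOL \cite{BGV} do so with finite-time guarantees; those of SequOOL are within logarithmic factors of DOO \cite{Munos}, which knows the smoothness. AdaLIPO \cite{MV} estimates the constant from random samples and has similar rates with high probability, up to factors that depend on how hard the estimation is. ECP \cite{ECP} lets a trial constant grow over time. These rates concern the true error, which the user cannot observe, and not what the collected data can certify.

The SMGO algorithm of Sabug, Ruiz and Fagiano \cite{SMGO} belongs to this second group. It uses Set Membership (SM) bounds \cite{MN} with an estimated constant, and explores the midpoints between samples. Its main theorem states that every accuracy is reached after finitely many iterations. The later SMGO-$\Delta$ \cite{SMGOD} has a guarantee of the same kind under black-box constraints. Neither result bounds the number of iterations.

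Against this background, the contributions of this paper are as follows.
\begin{itemize}
\item For SMGO itself, we replace convergence by an explicit bound of the minimax order $n^{-1/D}$, and we find the exact order on functions with power growth (Theorem~\ref{thm:smgo}).
\item We introduce a variant, Universal SMGO (U-SMGO), whose data give near-optimal bounds on the optimality gap for all constants $\gamma\geq3\gamma_o$ at once. The user may therefore choose the constant after the run. After a transient, the number of evaluations is optimal for this task on every function, up to a constant factor (Theorem~\ref{thm:main}). To our knowledge, no earlier method has such a guarantee.
\item The same theorem bounds the time to reach a given accuracy. For a fixed function it gives the known-constant order, without the logarithmic losses in \cite{BGV,MV}. Uniformly over functions it loses one logarithm, and we show that every deterministic method must (Theorem~\ref{thm:lower}).
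\end{itemize}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:algo} presents the algorithms. The results are proved in Section~\ref{sec:theory}. Section~\ref{sec:comp} discusses computation, Section~\ref{sec:perf} compares the guarantees with earlier ones, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}
Let $\X\subset\mathbb{R}^D$ be a compact convex polytope with non-empty interior and Euclidean diameter $R$. The cost function is $f_o:\X\to\mathbb{R}$. We keep the assumptions of \cite[Theorem~1]{SMGO}.

\begin{assumption}\label{ass:lip}
$f_o$ is Lipschitz continuous. Its smallest Lipschitz constant $\gamma_o$ is unknown.
\end{assumption}

\begin{assumption}\label{ass:data}
Evaluations are exact, and the $n_0$ distinct starting points include the vertices of $\X$.
\end{assumption}

Write $z^*=\min_\X f_o$ and $\Delta=f_o-z^*$. A \emph{design} is a non-empty finite set $B\subset\X$. We denote by $d_B(x)$ the distance from $x$ to $B$, by $h_B=\max_\X d_B$ the fill distance, and by $z_B^*=\min_Bf_o$ the best value. For a slope $\gamma>0$, define
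\[
\lz_B(x;\gamma)=\max_{b\in B}\big(f_o(b)-\gamma\|x-b\|\big),\qquad
\ell_B(\gamma)=\min_{x\in\X}\lz_B(x;\gamma),\qquad
\gap_B(\gamma)=z_B^*-\ell_B(\gamma).
\]
If $\gamma\geq\gamma_o$, then $z_B^*-z^*\leq\gap_B(\gamma)$. No smaller bound follows from $\gamma$ and the data, because $\lz_B(\cdot;\gamma)$ is itself a $\gamma$-Lipschitz interpolant. We call $\gap_B(\gamma)$ the \emph{certificate} of $B$ at slope $\gamma$. It is non-decreasing in $\gamma$, it does not increase when points are added, and
\begin{equation}\label{eq:fill}
\gamma h_B-\max_\X\Delta\;\leq\;\gap_B(\gamma)\;\leq\;\gamma h_B .
\end{equation}

Iteration $n\geq n_0$ of an algorithm selects $x^{(n+1)}$ from the data on $X\itr{n}=\{x^{(1)},\dots,x^{(n)}\}$. When $B=X\itr{n}$, the subscript $B$ is replaced by the superscript $\langle n\rangle$. The optimality gap is $\delta\itr{n}=\best{n}-z^*$, and $n_\epsilon$ is the first $n\geq n_0$ with $\delta\itr{n}\leq\epsilon$.

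Our benchmarks are designs chosen with full knowledge of $f_o$:
\[
r_m=\min_{|B|\leq m}h_B,\qquad e_m(\gamma)=\min_{|B|\leq m}\gap_B(\gamma),\qquad
N(\gamma,\epsilon)=\min\{m\geq1:e_m(\gamma)\leq\epsilon\}.
\]
The first two minima exist by compactness of $\X^m$. A design $B$ is \emph{$m$-universal} if
\[
\gap_B(\gamma)\leq e_m(\gamma)\qquad\text{for all }\gamma\geq3\gamma_o .
\]
Thus one data set has to match a different optimal design at each slope. Let $U(m)$ be the least size of an $m$-universal design. A margin between $\gamma$ and $\gamma_o$ is customary in such comparisons, since $N$ can collapse at $\gamma=\gamma_o$ \cite{Bachoc}.

\begin{problem}\label{prob}
Bound $n_\epsilon$ for SMGO. Then find an algorithm that, without knowing $\gamma_o$, $\epsilon$ or $m$, has $n_\epsilon$ comparable to $N(3\gamma_o,\epsilon)$ and produces $m$-universal data after a number of evaluations comparable to $U(m)$.
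\end{problem}

We will use three elementary facts. By comparing volumes, a ball of radius $r$ contains at most $(1+2r/s)^D$ points with mutual distances at least $s$. For the same reason, $m^{1/D}r_m$ stays between two positive constants that depend on $\X$. Finally $r_m\geq R/(2m)$, because $\X$ contains a segment of length $R$.

\section{Universal Set Membership Global Optimization (U-SMGO): Algorithm}\label{sec:algo}
We recall SMGO and describe U-SMGO alongside it. Ties are broken by any fixed rule.

\subsection{Preliminaries: Lipschitz constant estimate, trial slopes, and search mesh}
The estimate $\gamma\itr{n}$ is the largest slope between two points of $X\itr{n}$. If all starting values coincide, a fixed positive floor is imposed on the estimate, and $\gamma_o$ then denotes the larger of this floor and the smallest Lipschitz constant. In all cases $\gamma\itr{n}$ is non-decreasing, $0<\gamma\itr{n}\leq\gamma_o$, and $f_o$ is $\gamma\itr{n}$-Lipschitz on $X\itr{n}$.

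U-SMGO works with the trial slopes
\[
G\itr{n}=\{2^j:\ j\in\mathbb{Z},\ 24\gamma\itr{n}\leq2^j\leq64\,n\,\gamma\itr{n}\}.
\]
Let $q$ be the distance from a best sample to the nearest other sample. Let $u_1,\dots,u_D$ be the coordinate vectors and $\Pi$ the Euclidean projection onto $\X$. The search mesh is
\[
\mathcal{M}\itr{n}=\Big\{\Pi(a\pm2^ku_j):\ a\in X\itr{n},\ 1\leq j\leq D,\ k\in\mathbb{Z},\ \tfrac{q}{6\sqrt D}\leq2^k\leq\tfrac{4R}{3}\Big\}.
\]
With $\beta=3D$, each slope $g\geq4\gamma\itr{n}$ has a candidate point and a level,
\begin{equation}\label{eq:cand}
y\itr{n}(g)\in\argmin_{y\in\mathcal{M}\itr{n}}\lz\itr{n}(y;\beta g),\qquad
v\itr{n}(g)=\lz\itr{n}\big(y\itr{n}(g);\beta g\big).
\end{equation}
This is a Piyavskii--Shubert step restricted to a finite mesh. The factor $\beta$ compensates for the restriction.

\subsection{Exploitation (Modes $\theta$ and $\theta'$)}
SMGO has parameters $\mu>1$ and $\alpha>0$. Its Mode~$\theta$ proposes a point $x_\theta$ on the first half of a segment from the best sample to another one, at which $\lz\itr{n}(\cdot;\mu\gamma\itr{n})$ is attained by the best sample. The point is accepted if
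\begin{equation}\label{eq:test}
\lz\itr{n}(x_\theta;\mu\gamma\itr{n})\leq\best{n}-\alpha\gamma\itr{n}.
\end{equation}
Theorem~\ref{thm:smgo} uses nothing about $x_\theta$ except \eqref{eq:test}. U-SMGO uses instead Mode~$\theta'$, which samples $y\itr{n}(g_n)$ with $g_n=\min G\itr{n}$.

\subsection{Exploration (Mode $\psi$)}
This mode is the same in both algorithms. Among the midpoints of pairs of samples, it selects a maximizer of the SM uncertainty
\[
\lambda\itr{n}(x)=\min_{a\in X\itr{n}}\big(f_o(a)+\mu\gamma\itr{n}\|x-a\|\big)-\lz\itr{n}(x;\mu\gamma\itr{n}).
\]
SMGO calls it whenever \eqref{eq:test} fails.

\subsection{Certification (Mode $\varphi$)}
This new mode works on the slope whose certificate rests on the fewest samples. Given $g$, scan the samples in order of non-increasing cost. Keep a sample $a$ unless some sample $s$, already kept, satisfies
\[
g\|a-s\|\leq f_o(s)-v\itr{n}(g).
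\]
This is the selection used in Vitali's covering lemma. Call the kept set $S\itr{n}(g)$. Mode~$\varphi$ samples $y\itr{n}(g_n)$, where
\begin{equation}\label{eq:phi}
g_n\in\argmin_{g\in G\itr{n}}|S\itr{n}(g)|.
\end{equation}
A sample counts for every slope at which it is kept, whichever mode produced it. This distinguishes \eqref{eq:phi} from running one optimizer per trial constant, an option discussed in \cite{BGV}.

\subsection{Algorithm summary}
Algorithm~\ref{algo} cycles through the three modes. It needs no budget and no target accuracy.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{starting data on $X\itr{n_0}$, parameter $\mu>1$}
\For{$n=n_0,n_0+1,\dots$}{
Update $\gamma\itr{n}$, $G\itr{n}$ and $\mathcal{M}\itr{n}$\;
Select $x^{(n+1)}$ by Mode $\psi$, $\theta'$ or $\varphi$, according as $n-n_0\equiv0,1$ or $2 \pmod 3$\;
Evaluate $f_o(x^{(n+1)})$ and add the result to the data\;}
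\caption{U-SMGO}\label{algo}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Convergence of SMGO algorithm}
We begin with two lemmas. The first says that midpoints detect the largest hole in a design, up to a factor
\[
\kappa=2\ \text{ if $\X$ is a box},\qquad \kappa=2+\lceil\log_2D\rceil\ \text{ otherwise}.
\]
Bounds of this logarithmic order are known from the theory of approximately convex sets \cite{DHR}; we include a short proof.

\begin{lemma}\label{lem:mid}
Let the design $B$ contain the vertices of $\X$, and let $\sigma$ be the largest value of $d_B$ at a midpoint of two points of $B$. Then $h_B\leq\kappa\sigma$.
\end{lemma}
\begin{proof}
Replacing $x',x''\in\X$ by their nearest points in $B$ gives
\begin{equation}\label{eq:jensen}
d_B\big(\tfrac{x'+x''}{2}\big)\leq\sigma+\tfrac12d_B(x')+\tfrac12d_B(x'').
\end{equation}
By induction, $d_B\leq k\sigma$ at every average of $2^k$ vertices, repetitions allowed.

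We claim that, for $k=\kappa-2$, every $x\in\X$ is the midpoint of such an average $x'$ and of some $x''\in\X$. For a box, take as $x'$ the vertex nearest to $x$. In general, Carath\'eodory's theorem gives a convex combination $x=\sum_{i=0}^Dt_ic_i$ of vertices. The fractional parts of the numbers $2^{k+1}t_i$ sum to an integer smaller than $D+1$. Hence their integer parts sum to at least $2^{k+1}-D\geq2^k$. Choose integers $0\leq p_i\leq2^{k+1}t_i$ with sum $2^k$, and set $x'=2^{-k}\sum_ip_ic_i$. Then $x''=2x-x'$ is a convex combination of the $c_i$, as claimed.

Now \eqref{eq:jensen} gives $h_B\leq\sigma+k\sigma/2+h_B/2$, that is, $h_B\leq(k+2)\sigma$.
\end{proof}

From now on, let $K=\kappa\mu/(\mu-1)$.

\begin{lemma}\label{lem:sep}
A point selected by Mode $\psi$ satisfies $d\itr{n}(x^{(n+1)})\geq h\itr{n}/K$. A point accepted in Mode $\theta$ satisfies $d\itr{n}(x^{(n+1)})\geq\alpha/\mu$.
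\end{lemma}
\begin{proof}
As observed in \cite{SMGO},
\[
2(\mu-1)\gamma\itr{n}d\itr{n}(x)\leq\lambda\itr{n}(x)\leq2\mu\gamma\itr{n}d\itr{n}(x).
\]
For the upper bound, use the nearest sample in both terms of $\lambda\itr{n}$. For the lower bound, let the samples $a,b$ attain the two terms and use $f_o(a)-f_o(b)\geq-\gamma\itr{n}(\|x-a\|+\|x-b\|)$. The selected midpoint therefore has $d\itr{n}\geq\sigma(\mu-1)/\mu$, and Lemma~\ref{lem:mid} applies. The second claim follows from \eqref{eq:test} and $\lz\itr{n}(x;\mu\gamma\itr{n})\geq\best{n}-\mu\gamma\itr{n}d\itr{n}(x)$.
\end{proof}

Mode $\psi$ is thus a relaxed greedy packing in the sense of \cite{PZ}, and the pigeonhole argument of Gonzalez \cite{Gonzalez} becomes available.

\begin{theorem}\label{thm:smgo}
Let Assumptions~\ref{ass:lip}--\ref{ass:data} hold, and run SMGO with $\alpha>0$ and $\mu>1$. Let $P$ be the largest number of points of $\X$ with mutual distances at least $\alpha/\mu$.
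\begin{enumerate}
\item[(a)] For $k\geq1$ and $n=n_0+P+k$, we have $h\itr{n}\leq2Kr_k$ and $\delta\itr{n}\leq2K\gamma_or_k$.
\item[(b)] Suppose that $c_1\|x-x^*\|^p\leq\Delta(x)\leq c_2\|x-x^*\|^p$ on $\X$, with $c_1,c_2,p>0$. Then either $x^*$ is sampled exactly, or $0<\limsup_{n\to\infty}n^{p/D}\delta\itr{n}<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:sep}, at most $P$ points are ever accepted in Mode $\theta$. So $X\itr{n}$ contains $k$ points selected by Mode $\psi$. Since the fill distance does not increase, these points and one starting point have mutual distances at least $h\itr{n}/K$. Cover $\X$ by $k$ balls of radius $r_k$. Two of the $k+1$ points share a ball, so $h\itr{n}/K\leq2r_k$. Finally, $\delta\itr{n}\leq\gamma_oh\itr{n}$.

(b) The upper bound follows from $\delta\itr{n}\leq c_2(h\itr{n})^p$. If $x^*$ is never sampled, then $d\itr{n}(x^*)$ is positive and tends to zero. Hence $\|x^{(n+1)}-x^*\|<d\itr{n}(x^*)$ for infinitely many $n$. All but finitely many of these iterations use Mode $\psi$, and for them
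\[
r_n/K\leq h\itr{n}/K\leq d\itr{n}(x^{(n+1)})\leq2d\itr{n}(x^*).
\]
Thus $\delta\itr{n}\geq c_1(r_n/2K)^p$ infinitely often.
\end{proof}

No deterministic method guarantees a gap below $\gamma r_n$ on all $\gamma$-Lipschitz functions. Indeed, by the classical argument, it cannot tell the zero function from $-\gamma d_B$, where $B$ is its design on the zero function. Apart from the delay $n_0+P$, SMGO is therefore minimax optimal within the factor $2K$. On a box this factor is $4\mu/(\mu-1)$ in every dimension.

\begin{remark}
The bound on $h\itr{n}$ uses no regularity of $f_o$, so SMGO converges on every continuous function. The proof does not rely on \cite[Lemma~5]{SMGO}, where a distance is inferred to vanish from its strict decrease.

The value $\alpha=0$, admitted in \cite{SMGO}, must be excluded. On $\X=[0,1]$, start from $\{0,1\}$ and take a Lipschitz $f_o$ with $f_o(x)=x$ on $[0,\frac12]\cup\{1\}$ and $f_o(\frac34)=-1$. If $\alpha=0$, then \eqref{eq:test} always holds, every new sample lies in $[0,\frac12]$, and $\delta\itr{n}\geq1$ for all $n$.
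\end{remark}

\subsection{Optimality gap}
Theorem~\ref{thm:smgo}(b) shows that faster rates require a change of algorithm. Before analyzing U-SMGO, we establish four lemmas on the certificates of arbitrary designs.

\begin{lemma}\label{lem:basic}
Let $B$ be a design.
\begin{enumerate}
\item[(a)] Suppose that $|B|\geq2$ and that $f_o$ is $L$-Lipschitz on $B$. Let $q$ be the distance from a best point of $B$ to its nearest neighbor in $B$. Then $\gap_B(\gamma)\geq(\gamma-2L)q/2$ for $\gamma\geq2L$.
\item[(b)] For $\gamma\geq\gamma_o$, we have $z^*-\ell_B(\gamma)\leq\gap_B(\gamma)\leq z^*-\ell_B(2\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $w$ be the midpoint between the best point $b^*$ and its nearest neighbor. Every $b\in B$ has $\|w-b\|\geq q/2=\|w-b^*\|$, so $f_o(b)\leq z_B^*+2L\|w-b\|$. Hence $\lz_B(w;\gamma)\leq z_B^*-(\gamma-2L)q/2$.

(b) The first inequality is $z^*\leq z_B^*$. For the second, put $\ell=\ell_B(2\gamma)$ and let $x^*$ be a minimizer of $f_o$. Some $b\in B$ satisfies
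\[
\ell\leq f_o(b)-2\gamma\|x^*-b\|\leq2z^*-f_o(b),
\]
so $z_B^*\leq2z^*-\ell$. Moreover $\lz_B(x;\gamma)\geq\frac12\big(\lz_B(x;2\gamma)+z_B^*\big)$ for every $x$. Therefore $\gap_B(\gamma)\leq(z_B^*-\ell)/2\leq z^*-\ell$.
\end{proof}

In particular, $\gap_B(\gamma)>0$ whenever $\gamma\geq3\gamma_o$; for $|B|=1$ this is immediate. The next lemma compares a separated set with a design that certifies given levels at several slopes. Let $C_0=(145\beta)^D$.

\begin{lemma}\label{lem:count}
Let $B$ be a design, let $Y\subset\X$, and let $f_o$ be $L$-Lipschitz on $B\cup Y$, with $L>0$. Consider a non-empty family of pairs $(\gamma_i,v_i)$ with $\gamma_i\geq3L$ and $\ell_B(\gamma_i)\geq v_i$. Put $\rho(x)=\inf_i\,(f_o(x)-v_i)/\gamma_i$.
\begin{enumerate}
\item[(a)] If $y\in Y$ and $b$ is a nearest point of $B$, then $\|y-b\|\leq3\rho(b)$ and $\rho(y)\geq\frac23\rho(b)$.
\item[(b)] If $16\beta\|y-y'\|\geq\min\{\rho(y),\rho(y')\}$ for all distinct $y,y'\in Y$, then $|Y|\leq C_0|B|$.
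\end{enumerate}
\end{lemma}
\begin{proof}
For every $y\in B\cup Y$ and every $i$, some $b'\in B$ satisfies
\[
\gamma_i\|y-b'\|\leq f_o(b')-v_i\leq f_o(y)-v_i+\tfrac13\gamma_i\|y-b'\|.
\]
Hence $d_B(y)\leq\frac32\rho(y)$. In particular $\rho\geq0$ on $B\cup Y$, and it is $\frac13$-Lipschitz there as an infimum of such functions. For a nearest point $b$ we get $|\rho(y)-\rho(b)|\leq\rho(y)/2$, so $\frac23\rho(b)\leq\rho(y)\leq2\rho(b)$. This proves (a).

For (b), assign each $y$ to a nearest $b$. If $\rho(b)=0$, only $b$ itself can be assigned to $b$. Otherwise the points assigned to $b$ lie in a ball of radius $3\rho(b)$ and have mutual distances at least $\rho(b)/(24\beta)$. There are at most $(1+144\beta)^D\leq C_0$ of them.
\end{proof}

We can now determine the cost of any prescribed family of certificates. For a single slope this is the integral characterization of \cite{HJL,Bachoc,Zhao}, and our proof of part (b) is the multi-slope form of the argument in \cite{Zhao}.

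\begin{lemma}\label{lem:int}
There is $\CX\geq1$, depending only on $\X$, with the following property. Let $\Gamma\subset[3\gamma_o,\infty)$ be non-empty, and let the tolerances $\epsilon(\gamma)$ satisfy $0<\inf_\Gamma\epsilon(\gamma)/\gamma\leq R$. Put $\rho(x)=\inf_\Gamma(\Delta(x)+\epsilon(\gamma))/\gamma$.
\begin{enumerate}
\item[(a)] Some design $B$ with $|B|\leq\CX\int_\X\rho^{-D}$ has $\gap_B(\gamma)\leq\epsilon(\gamma)$ for all $\gamma\in\Gamma$.
\item[(b)] If a design $B$ has $z^*-\ell_B(\gamma)\leq\epsilon(\gamma)$ for all $\gamma\in\Gamma$, then $\int_\X\rho^{-D}\leq\CX|B|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\rho$ is $\frac13$-Lipschitz, bounded away from zero, and at most $4R/3$.

(a) Take a maximal set $B\subset\X$ whose distinct points satisfy $2\|b-b'\|>\min\{\rho(b),\rho(b')\}$. It is finite. By maximality, each $x\in\X$ has a point $b\in B$ with $2\|x-b\|\leq\rho(b)$. Hence $\ell_B(2\gamma)\geq z^*-\epsilon(\gamma)$ on $\Gamma$, and Lemma~\ref{lem:basic}(b) gives the certificates.

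The balls with centers $b\in B$ and radii $\rho(b)/6$ are disjoint, because $\rho(b)+\rho(b')<5\|b-b'\|$. The ball at $b$ contains the subset $b+\frac{\rho(b)}{6R}(\X-b)$ of $\X$, on which $\rho\leq2\rho(b)$. Therefore $\int_\X\rho^{-D}\geq|B|\vol(\X)(12R)^{-D}$.

(b) Apply Lemma~\ref{lem:count}(a) with $Y=\X$. The points nearest to a given $b$ contribute at most $(9/2)^D$ times the volume of the unit ball.
\end{proof}

With a single slope $\gamma\geq3\gamma_o$ and $0<\epsilon\leq\gamma R$, Lemmas~\ref{lem:basic}(b) and~\ref{lem:int} give
\begin{equation}\label{eq:H}
\CX^{-1}H(\gamma,\epsilon)\leq N(\gamma,\epsilon)\leq\CX H(\gamma,\epsilon),\qquad
H(\gamma,\epsilon)=\int_\X\Big(\frac{\gamma}{\Delta(x)+\epsilon}\Big)^Ddx .
\end{equation}
Since $0<e_m(\gamma)\leq\gamma R$, it follows that
\begin{equation}\label{eq:Hm}
m<N\big(\gamma,e_m(\gamma)/2\big)\leq2^D\CX H\big(\gamma,e_m(\gamma)\big),\qquad
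H\big(\gamma,e_m(\gamma)\big)\leq\CX m .
\end{equation}

\begin{lemma}\label{lem:U}
$U(m)$ is finite and lies within a factor $\CX$ of
\[
I(m)=\int_\X\ \sup_{\gamma\geq3\gamma_o}\Big(\frac{\gamma}{\Delta(x)+e_m(\gamma)}\Big)^Ddx .
\]
For each integer $k\geq1$ there is $C$, depending only on $\X$ and $k$, such that $m+U(km)\leq C\,U(m)$ for all $m$.
\end{lemma}
\begin{proof}
The ratio $\gap_B(\gamma)/\gamma=\max_x\min_b\big(\|x-b\|-(f_o(b)-z_B^*)/\gamma\big)$ is non-decreasing in $\gamma$, and so is $e_m(\gamma)/\gamma$. Thus Lemma~\ref{lem:int} applies to $\epsilon(\gamma)=e_m(\gamma)$ and proves the first claim.

Let $A^D=k\CX^2$. We show that $e_m(\gamma)\leq e_{km}(A\gamma)$ for $\gamma\geq3\gamma_o$. Put $\epsilon=e_{km}(A\gamma)$. If $\epsilon>\gamma R$, there is nothing to prove. Otherwise \eqref{eq:H} and \eqref{eq:Hm} give
\[
N(\gamma,\epsilon)\leq\CX A^{-D}H(A\gamma,\epsilon)\leq\CX^2A^{-D}km=m,
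\]
as required. Splitting the supremum in $I(km)$ at the slope $3A\gamma_o$, we obtain
\[
I(km)\leq A^DI(m)+A^DH\big(3\gamma_o,e_{km}(3\gamma_o)\big)\leq A^D\big(I(m)+\CX km\big).
\]
Finally, $m\leq2^D\CX I(m)$ by \eqref{eq:Hm}.
\end{proof}

\subsection{Convergence of U-SMGO algorithm}
Four further lemmas lead to the main theorem. The first describes the mesh and the kept sets.

\begin{lemma}\label{lem:mesh}
Let $g\geq4\gamma\itr{n}$, $v=v\itr{n}(g)$ and $S=S\itr{n}(g)$. Then:
\begin{enumerate}
\item[(a)] $\ell\itr{n}(\beta g)\leq v\leq\ell\itr{n}(g)\leq\best{n}-gq/4$;
\item[(b)] $\ell_S(g/2)\geq v$, and $g\|s-s'\|>\max\{f_o(s),f_o(s')\}-v$ for all distinct $s,s'\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first inequality is clear, and the last follows from Lemma~\ref{lem:basic}(a). For the middle one, let $x$ minimize $\lz\itr{n}(\cdot;g)$ on $\X$. Let $a$ be a nearest sample, and put $w=x-a$ and $d=\|w\|$. From $\best{n}-gd\leq\ell\itr{n}(g)$ we get $d\geq q/4$.

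Choose $j$ with $|w_j|\geq d/\sqrt D$, and $k$ with $\frac23|w_j|\leq2^k\leq\frac43|w_j|$. The point $y=\Pi(a+\operatorname{sign}(w_j)2^ku_j)$ belongs to $\mathcal{M}\itr{n}$. Since $\Pi$ is non-expansive and fixes $x$,
\[
\|y-x\|^2\leq d^2-\tfrac89w_j^2\leq\big(1-\tfrac{8}{9D}\big)d^2\leq(1-1/\beta)^2d^2 .
\]
Every sample $a'$ has $\|x-a'\|\geq d$, and therefore $\|y-a'\|\geq\|x-a'\|/\beta$. Hence $v\leq\lz\itr{n}(y;\beta g)\leq\lz\itr{n}(x;g)=\ell\itr{n}(g)$.

(b) The separation holds by construction. Let $x\in\X$. By (a), some sample $a$ has $g\|x-a\|\leq f_o(a)-v$. Some $s\in S$, possibly $a$ itself, has $f_o(s)\geq f_o(a)$ and $g\|a-s\|\leq f_o(s)-v$. So $g\|x-s\|\leq2(f_o(s)-v)$, which proves $\ell_S(g/2)\geq v$.
\end{proof}

The second lemma says that the algorithm cannot spend many iterations at levels that a small design already certifies.

\begin{lemma}\label{lem:steps}
Let $J$ be a finite set of iterations in Modes $\theta'$ or $\varphi$, and let $Y=\{x^{(t+1)}:t\in J\}$. Let $B$ be a design, with $f_o$ $L$-Lipschitz on $B\cup Y$ and $L>0$. Suppose that for each $t\in J$ there is $\gamma_t\geq\max\{3L,g_t/16\}$ with $\ell_B(\gamma_t)\geq v\itr{t}(g_t)$. Then $|J|\leq C_0|B|$.
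\end{lemma}
\begin{proof}
For $s<t$ in $J$, the point $x^{(s+1)}$ belongs to $X\itr{t}$. By \eqref{eq:cand} and Lemma~\ref{lem:mesh}(a),
\[
16\beta\gamma_t\|x^{(t+1)}-x^{(s+1)}\|\geq\beta g_t\|x^{(t+1)}-x^{(s+1)}\|\geq f_o(x^{(s+1)})-v\itr{t}(g_t)>0 .
\]
Thus $|Y|=|J|$, and Lemma~\ref{lem:count}(b) applies to the pairs $(\gamma_t,v\itr{t}(g_t))$.
\end{proof}

The third shows that a poor certificate is revealed by a small kept set. This is the reason for rule \eqref{eq:phi}.

\begin{lemma}\label{lem:detect}
Let $\gamma\geq3\gamma_o$ and $2\gamma\leq g\leq16\gamma$, and let $B$, with $|B|\leq m$, attain $e_m(\gamma)$. If $\gap\itr{n}(\gamma)>e_m(\gamma)$, then $\ell_B(\gamma)\geq v\itr{n}(g)$ and $|S\itr{n}(g)|\leq C_0m$.
\end{lemma}
\begin{proof}
Since $\ell\itr{n}$ is non-increasing in the slope, Lemmas~\ref{lem:basic}(b) and~\ref{lem:mesh}(a) give
\[
z^*-\ell_B(\gamma)\leq e_m(\gamma)<\gap\itr{n}(\gamma)\leq z^*-\ell\itr{n}(2\gamma)\leq z^*-v\itr{n}(g).
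\]
Now apply Lemma~\ref{lem:count}(b) with $Y=S\itr{n}(g)$, $L=\gamma_o$ and the single pair $(\gamma,v\itr{n}(g))$. The required separation follows from Lemma~\ref{lem:mesh}(b) and $g\leq16\gamma$.
\end{proof}

The fourth shows that Mode $\psi$ takes care of all large slopes, however poor the estimate of $\gamma_o$ may be.

\begin{lemma}\label{lem:large}
Let $T=n_0+3m\lceil(1+8K)^D\rceil$. Then U-SMGO has $h\itr{T}\leq r_m/4$, and $\gap\itr{T}(\gamma)\leq e_m(\gamma)$ for all $\gamma\geq\max\{3\gamma_o,4m\gamma\itr{T}\}$.
\end{lemma}
\begin{proof}
Suppose that $h\itr{T}>r_m/4$. By Lemma~\ref{lem:sep}, one starting point and the points selected by Mode $\psi$ before iteration $T$ have mutual distances above $r_m/(4K)$. There are more than $m(1+8K)^D$ of them. This is impossible, since $m$ balls of radius $r_m$ cover $\X$.

For $\gamma$ as stated, passing to nearest samples and using $R\leq2mr_m$ gives
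\[
\max_\X\Delta\leq\gamma\itr{T}R+2\gamma_oh\itr{T}\leq\tfrac12\gamma r_m+\tfrac16\gamma r_m .
\]
By \eqref{eq:fill}, $e_m(\gamma)\geq\gamma r_m/3$, whereas $\gap\itr{T}(\gamma)\leq\gamma r_m/4$.
\end{proof}

Let $n_1$ be the first $n\geq n_0$ with $\gamma\itr{n}\geq\gamma_o/2$. It is finite. This is trivial if $\gamma_o$ equals the floor. Otherwise, take $x\neq x'$ with $|f_o(x)-f_o(x')|\geq\frac34\gamma_o\|x-x'\|$. By Lemma~\ref{lem:large}, eventually $h\itr{n}\leq\|x-x'\|/12$. The slope between the samples nearest to $x$ and $x'$ is then at least $\gamma_o(\frac34-\frac16)/(1+\frac16)=\gamma_o/2$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip}--\ref{ass:data} hold. There is a constant $C$, depending only on $\X$ and $\mu$, such that U-SMGO satisfies the following for every $m\geq1$.
\begin{enumerate}
\item[(a)] $X\itr{n}$ is $m$-universal for all $n\geq2n_0+Cm\log(2m)$.
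\item[(b)] $X\itr{n}$ is $m$-universal for all $n\geq n_1+C\,U(m)$.
\item[(c)] $\gap\itr{n}(3\gamma_o)\leq e_m(3\gamma_o)$ for all $n\geq n_1+Cm$.
\end{enumerate}
Consequently, for every $\epsilon>0$ and with $N=N(3\gamma_o,\epsilon)$,
\begin{equation}\label{eq:main}
n_\epsilon\leq\big\lceil\min\{\,2n_0+CN\log(2N),\ n_1+CN\,\}\big\rceil .
\end{equation}
\end{theorem}
\begin{proof}
We start with an observation common to (a) and (b). Take $T$ from Lemma~\ref{lem:large}, and suppose that $X\itr{n}$ is not $m$-universal for some $n\geq T$. Then some $\gamma\geq3\gamma_o$ has $\gap\itr{t}(\gamma)>e_m(\gamma)$ for all $t\in[T,n]$. Lemma~\ref{lem:large} forces
\begin{equation}\label{eq:window}
3\gamma_o\leq\gamma<4m\gamma\itr{T}.
\end{equation}
Since $m\leq T$, the power of two in $[8\gamma,16\gamma)$ belongs to $G\itr{t}$ for all $t\in[T,n]$. Let $J$ be the set of Mode~$\varphi$ iterations in $[T,n]$. By Lemma~\ref{lem:detect} and \eqref{eq:phi},
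\begin{equation}\label{eq:small}
|S\itr{t}(g_t)|\leq C_0m\qquad\text{for all }t\in J .
\end{equation}

(a) Fix a slope $g$ used in $J$. Let $t'$ be the last iteration in $J$ that uses it, and let $J'$ be the set of the earlier ones that do. If $J'\neq\varnothing$, choose $s\in J'$ with the highest level $v\itr{s}(g)$ and put $B=S\itr{s}(g)$. By Lemma~\ref{lem:mesh}(b), $\ell_B(g/2)\geq v\itr{t}(g)$ for all $t\in J'$.

Both $B$ and the points selected in $J'$ lie in $X\itr{t'}$. On this set $f_o$ has Lipschitz constant $L=\gamma\itr{t'}\leq g/24$, even if $g<\gamma_o$. Lemma~\ref{lem:steps} with $\gamma_t=g/2$, together with \eqref{eq:small}, gives $|J'|\leq C_0^2m$. So each slope is used at most $C_0^2m+1$ times in $J$.

All slopes used in $J$ lie in $[24\gamma\itr{T},64n\gamma_o]$. By \eqref{eq:window}, the ratio of the endpoints is at most $4nm\leq4n^2$. Hence there are at most $3+2\log_2n$ such slopes, and
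\[
n\leq T+3|J|+1\leq n_0+C'm\log(2n)
\]
with $C'$ depending only on $\X$ and $\mu$. Thus either $n<2n_0$, or $n\leq2C'm\log(2n)$. For a large enough $C$, each case implies $n<2n_0+Cm\log(2m)$, and so does $n<T$. This proves (a).

(b) Let $B$ be a $C_0m$-universal design of size $U(C_0m)$. For $t\in J$ with $t\geq n_1$, put $\gamma_t=g_t/4$ and $S=S\itr{t}(g_t)$. Then $\gamma_t\geq6\gamma\itr{t}\geq3\gamma_o$. Using Lemma~\ref{lem:basic}(b), universality, \eqref{eq:small} and Lemma~\ref{lem:mesh}(b),
\[
z^*-\ell_B(\gamma_t)\leq e_{C_0m}(\gamma_t)\leq\gap_S(\gamma_t)\leq z^*-\ell_S(g_t/2)\leq z^*-v\itr{t}(g_t).
\]
The same design $B$ serves for all these iterations, whatever their slopes. By Lemma~\ref{lem:steps} with $L=\gamma_o$, their total number is at most $C_0U(C_0m)$. Therefore
\[
n\leq\max\{T,n_1\}+3C_0U(C_0m)+1,
\]
which also holds trivially if $n<T$. By Lemma~\ref{lem:U}, the right-hand side is below $n_1+C\,U(m)$ for a large enough $C$.

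(c) Let $\gamma=3\gamma_o$, let $B$ attain $e_m(\gamma)$, and suppose that $\gap\itr{n}(\gamma)>e_m(\gamma)$. Every Mode~$\theta'$ iteration $t\in[n_1,n]$ has $24\gamma\itr{t}\leq g_t<48\gamma\itr{t}$, so $4\gamma\leq g_t\leq16\gamma$. By Lemma~\ref{lem:detect}, $\ell_B(\gamma)\geq v\itr{t}(g_t)$. By Lemma~\ref{lem:steps}, there are at most $C_0m$ such iterations. Hence $n\leq n_1+3C_0m+1$.

Finally, \eqref{eq:main} follows from (a) and (c) with $m=N$, because $\delta\itr{n}\leq\gap\itr{n}(3\gamma_o)$.
\end{proof}

By definition, no method has $m$-universal data after fewer than $U(m)$ evaluations, even if it is designed for the given $f_o$. Part (b) is therefore optimal on every function, up to $C$ and the transient.

\subsection{On the logarithmic factor}
Let $V(t)=\vol\{x\in\X:\Delta(x)\leq t\}$, and consider the condition
\begin{equation}\label{eq:growth}
\text{there are $\nu>1$ and $t_0>0$ such that }V(\nu t)\geq2V(t)\text{ for }0<t\leq t_0 .
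\end{equation}
It holds whenever $V(t)$ is comparable to a positive power of $t$ near zero, as for the functions in Theorem~\ref{thm:smgo}(b). Under \eqref{eq:growth}, the costs of certificates at different slopes add up, so every design serves some slope poorly.

\begin{lemma}\label{lem:sum}
Let \eqref{eq:growth} hold. There is $C_f$, depending only on $f_o$, $\gamma_o$ and $\X$, with the following property. For every $n\geq2$ and every design $B$ with $|B|\leq n$, there is $\gamma\geq6\gamma_o$ such that $\epsilon=z^*-\ell_B(\gamma)$ lies in $(0,\gamma R]$ and $H(\gamma,\epsilon)\leq C_f\,n/\log n$.
\end{lemma}
\begin{proof}
For $0\leq j\leq M=\lfloor(\log_2n)/(2D)\rfloor$, put $\gamma_j=6\cdot2^j\gamma_o$ and $\epsilon_j=z^*-\ell_B(\gamma_j)$. Then $\gamma_jR\geq\epsilon_j\geq\gap_B(\gamma_j/2)>0$ by Lemma~\ref{lem:basic}. If some $\epsilon_j$ exceeds $t_0$, then $H(\gamma_j,\epsilon_j)\leq(6\gamma_o/t_0)^D\vol(\X)\sqrt n$ and we are done. So assume that all $\epsilon_j\leq t_0$.

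Put $w_j=(\gamma_j/(\Delta+\epsilon_j))^D$ and $E_j=\{x\in\X:\Delta(x)>\epsilon_j\}$. By \eqref{eq:growth}, the shell $\{\epsilon_j<\Delta\leq\nu\epsilon_j\}$ has at least the volume of $\X\setminus E_j$. Comparing the values of $w_j$ on these two sets gives
\[
H(\gamma_j,\epsilon_j)\leq\big(1+(1+\nu)^D\big)\int_{E_j}w_j .
\]
If $k$ is the largest index with $x\in E_k$, then
\[
\sum_{j:\,x\in E_j}w_j(x)\leq\sum_{j\leq k}\Big(\frac{\gamma_j}{\Delta(x)}\Big)^D\leq2\Big(\frac{\gamma_k}{\Delta(x)}\Big)^D\leq2^{D+1}w_k(x).
\]
Lemma~\ref{lem:int}(b) gives $\int_\X\max_jw_j\leq\CX n$. Hence
\[
\sum_{j=0}^MH(\gamma_j,\epsilon_j)\leq2^{D+1}\big(1+(1+\nu)^D\big)\CX\,n .
\]
The smallest of these $M+1\geq(\log_2n)/(2D)$ terms satisfies the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $f_o$ satisfies \eqref{eq:growth}, then $U(m)=\Theta(m\log m)$ as $m\to\infty$. If instead $V(0)>0$, then $U(m)=\Theta(m)$.
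\item[(b)] There is $C$, depending only on $\X$, with the following property. For every deterministic algorithm that is not given a Lipschitz constant, every starting set, and every $n\geq n_0$, there are a Lipschitz function $f_o$ and $\epsilon'>0$ such that
\[
\delta\itr{n}>\epsilon'\qquad\text{and}\qquad N(3\gamma_o,\epsilon')\leq C\,n/\log n .
\]
Hence no such algorithm guarantees $n_\epsilon=o(N\log N)$ uniformly in $f_o$ and $\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Assume \eqref{eq:growth}. Let $B$ be $m$-universal, put $n=\max\{2,|B|\}$, and take $\gamma,\epsilon$ from Lemma~\ref{lem:sum}. Since $\epsilon\leq\gap_B(\gamma)\leq e_m(\gamma)$, \eqref{eq:Hm} gives $m\leq2^D\CX C_f\,n/\log n$. Thus $|B|=\Omega(m\log m)$. The matching upper bound is Theorem~\ref{thm:main}(a).

If $V(0)>0$, then \eqref{eq:Hm} gives $V(0)(\gamma/e_m(\gamma))^D\leq\CX m$ for all $\gamma\geq3\gamma_o$. By \eqref{eq:fill}, any design with $h_B\leq(V(0)/(\CX m))^{1/D}$ is $m$-universal, and $O(m)$ points suffice for this. The lower bound is in Lemma~\ref{lem:U}.

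(b) Let $c$ be a vertex of $\X$ and $f_1(x)=\|x-c\|^2$. This function satisfies \eqref{eq:growth}, and its smallest Lipschitz constant is at least $R/2$. Let $B$ consist of the first $n$ points of the algorithm on $f_1$; note that $n\geq n_0\geq2$. Take $\gamma\geq3R$ and $\epsilon$ from Lemma~\ref{lem:sum} applied to $f_1$, and write $H_1$ for the corresponding integral. Let $x_0$ minimize $\lz_B(\cdot;\gamma)$, computed from $f_1$, so that the minimum is $-\epsilon$. Define
\[
f_o(x)=\min\{f_1(x),\ \gamma\|x-x_0\|-\epsilon\}.
\]
This function is $\gamma$-Lipschitz, has minimum $-\epsilon$, and equals $f_1\geq0$ on $B$. The algorithm therefore selects the same points on $f_o$, and $\delta\itr{n}\geq\epsilon>\epsilon':=\epsilon/2$.

It remains to bound $N$ for $f_o$. Put $\tau=\gamma R/\epsilon\geq1$. By \eqref{eq:H}, bounding the integrand by the sum of its values on the two branches of $f_o$,
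\[
N(3\gamma_o,\epsilon')\leq N(3\gamma,\epsilon')\leq3^D\CX\Big(H_1+\int_\X\big(\|x-x_0\|+\tfrac{\epsilon}{2\gamma}\big)^{-D}dx\Big).
\]
In polar coordinates, the last integral is at most a dimensional constant times $\log(1+2\tau)$. On the set $c+\tau^{-1/2}(\X-c)$ we have $f_1\leq R^2/\tau\leq\epsilon$, so $H_1\geq\vol(\X)(2R)^{-D}\tau^{D/2}$. The last integral is therefore at most a constant times $H_1$. Since $H_1\leq C_f\,n/\log n$, and $f_1$ depends only on $\X$, the claim follows.
\end{proof}

By part (b), the logarithm in \eqref{eq:main} cannot be reduced, and the transient $n_1$ in \eqref{eq:main} cannot be replaced by a quantity independent of $f_o$. By part (a), the price of universality depends on the function. U-SMGO adapts to it through Theorem~\ref{thm:main}(b).

\section{Computational Aspects}\label{sec:comp}

\subsection{On the computational burden}
The mesh has $O(nD\log(2DR/q))$ points, and $G\itr{n}$ has at most $3+\log_2n$ slopes. One value of $\lz\itr{n}$ costs $O(nD)$ arithmetic operations, and one kept set costs $O(n^2D)$. Modes $\theta'$ and $\varphi$ therefore take $O(n^2D^2\log n\,\log(2DR/q))$ operations, plus one projection per mesh point. A projection is a clipping on a box, and a convex quadratic program in general. Mode $\psi$ takes $O(n^3D)$ operations when $\lambda\itr{n}$ is computed exactly, as we have assumed.

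The term $\log(R/q)$ grows at most linearly in $n$. Indeed, let $s\leq q$ be the smallest distance between two samples. By Lemma~\ref{lem:mesh}(a), a point from Mode $\theta'$ or $\varphi$ lies at least $s/(4\beta)$ away from the data. By Lemma~\ref{lem:sep}, a point from Mode $\psi$ lies at least $s/(2K)$ away.

\subsection{On the computation of the optimality gap}
In \cite{SMGO}, the bound $\gap\itr{n}(\gamma)$ is obtained from a hyperbolic Voronoi diagram, at a cost exponential in $D$. For $\gamma\geq4\gamma\itr{n}$, Lemma~\ref{lem:mesh}(a) gives
\[
\gap\itr{n}(\gamma)\leq\best{n}-v\itr{n}(\gamma)\leq\gap\itr{n}(3D\gamma).
\]
The middle term is computed on the mesh in polynomial time. If also $\gamma\geq\gamma_o$, it is a valid bound on $\delta\itr{n}$, and it is at most $e_m(3D\gamma)$ once the data are $m$-universal.

\section{Performance Comparison}\label{sec:perf}
This comparison concerns proved bounds; we report no numerical tests. Fix a Lipschitz function on a box with $\Delta(x)\geq c_1\|x-x^*\|^p$ for some $c_1>0$ and $p\geq1$. Put $\chi=D(1-1/p)$ and $\Lambda=\log(1/\epsilon)$. By \eqref{eq:H}, $N(3\gamma_o,\epsilon)$ is $O(\Lambda)$ if $p=1$, and $O(\epsilon^{-\chi})$ if $p>1$. Table~\ref{tab} lists the resulting orders next to those obtained by inverting the published error bounds.

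\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Method} & \textbf{Needs a constant} & $p=1$ & $p>1$ & \textbf{Instance-optimal certificates}\\\hline
SMGO \cite{SMGO} & no & finite & finite & --\\
SMGO, Theorem~\ref{thm:smgo} & no & $\epsilon^{-D}$ & $\epsilon^{-D}$ & --\\
AdaLIPO \cite{MV} & no & $\Lambda\log\Lambda$ & $\epsilon^{-\chi}\Lambda$ & --\\
SequOOL \cite{BGV} & no & $\Lambda\log\Lambda$ & $\epsilon^{-\chi}\Lambda^2$ & --\\
Certified DOO \cite{Bachoc,Zhao} & yes & $\Lambda$ & $\epsilon^{-\chi}$ & at the given constant\\
U-SMGO, Theorem~\ref{thm:main} & no & $\Lambda$ & $\epsilon^{-\chi}$ & jointly for all $\gamma\geq3\gamma_o$\\\hline
\end{tabular}
\caption{Upper bounds on the order of $n_\epsilon$ as $\epsilon\to0$, for a fixed function. The AdaLIPO bounds hold at a fixed confidence level.}\label{tab}
\end{table}

Two qualifications apply. SequOOL needs smoothness only near a minimizer, and it can be much faster when the function is also flat to higher order there; our bounds do not exploit such flatness. Moreover, the constant in Theorem~\ref{thm:main} has not been optimized, and it contains the factor $C_0^2=(435D)^{2D}$.

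\section{Conclusions and Further Work}\label{sec:concl}
Under the assumptions of its original convergence theorem, and with $\alpha>0$, SMGO attains the minimax rate but behaves asymptotically like a space-filling design. U-SMGO keeps its exploration mode and directs part of the budget to the Lipschitz constant whose certificate rests on the fewest samples. After a transient, it reaches each accuracy within a constant factor of the known-constant certification cost, and it produces simultaneous certificates at an instance-optimal cost. Uniformly over functions, the price of not knowing the constant is exactly one logarithm. Natural next steps are to reduce the constants, to relax the margin $\gamma\geq3\gamma_o$, and to include the noise and black-box constraints treated in \cite{SMGOD}.

\end{document}
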